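\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\acc}{\tau_{\mathcal{D}}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{CUDA at the Origin: A Short Proof of Convolution-based Unlearnability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Convolution-based Unlearnable Dataset (CUDA) protects training data by blurring each class with its own filter. Sadasivan, Soltanolkotabi and Feizi support this technique with a theorem on Gaussian mixtures. The theorem bounds the clean accuracy of the poisoned Bayes classifier and concludes that some choice of filters strictly lowers it. In this work, we prove this conclusion in a few lines by evaluating the classifier at one point, the origin. The argument needs no tail bound or diagonalization, and it covers \emph{every} pair of distinct filters in every dimension $d\ge2$. We also show that the accuracy bounds are false as printed, so the theorem cannot be proved verbatim. We obtain corrected bounds from a single Gaussian integral.
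\end{abstract}

\section{Introduction}\label{sec:intro}

Images posted online can end up in a training set without the consent of their owners. Unlearnability methods \cite{em,tap,rem} respond by perturbing the images before release, so that a model trained on them performs badly on clean inputs. Sadasivan \textit{et al.}~\cite{cuda} introduced CUDA, in which the perturbation is a class-wise convolution.

Their main theorem \cite[Theorem 2]{cuda} concerns a mixture of two Gaussians. It gives an exponential upper bound on the clean accuracy of the poisoned Bayes classifier, a condition under which a bound below one results, and the existence of filters that strictly reduce accuracy. The last claim is the guarantee that poisoning works. It is derived from the first two, which rest on five lemmas.

In this paper, we separate the guarantee from the bounds. The clean decision boundary passes through the origin. The poisoned boundary does not, because different filters shrink volume by different factors. Hence the two classifiers disagree on half of a small ball, and disagreeing with the Bayes classifier costs accuracy. This gives the following statement, which Theorem~\ref{thm:main} makes precise.

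\begin{theorem}[Informal]
For an isotropic Gaussian mixture with two distinct modes in dimension at least two, any two different filters $[a,1,a]$ with $a\in[0,1/2]$ yield a CUDA whose Bayes classifier has strictly suboptimal clean accuracy.
\end{theorem}

The first two claims of \cite[Theorem 2]{cuda} need correction, as the counterexamples in Sections~\ref{sec:limits} and~\ref{sec:examples} show. Theorem~\ref{thm:main} contains corrected forms of both, together with the strengthened third claim. Its whole proof is in Appendices~\ref{app:det}--\ref{app:main} and uses no result of \cite{cuda}.

\section{Related Works}\label{sec:related}

We first place our result among the analyses of class-wise poisoning, and then credit the tools that we use.

\textbf{Class-wise transformations.} The model and the theorem are due to Sadasivan \textit{et al.}~\cite{cuda}. The closest later result we know is by Wang \textit{et al.}~\cite[Lemma 5 and Theorem 6]{umt}, who follow the same plan for scaled rotations. There the quadratic part of the classifier is a multiple of the identity, and their tail lemma has the correct exponent for that case. They argue the strict loss of accuracy for transformations tuned to make a certain quadratic form very negative. Li \textit{et al.}~\cite{coin} use the Gaussian model to design a defense, and Huang \textit{et al.}~\cite{irp} study CUDA through the gradients of a network. We are not aware of an earlier correction of the theorem, or of a proof for all pairs of filters.

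\textbf{Classical tools.} The formula for the excess risk over the Bayes classifier is standard \cite[Theorem 2.2]{dgl}, as is the pivot recursion for tri-diagonal matrices. Our upper bound combines Chernoff's method \cite{chernoff} with the moment generating function of a Gaussian quadratic form \cite{mp}. This is also the starting point of \cite{cuda,umt}, and we claim no new idea for that part. Our contributions are the argument at the origin and the counterexamples.

\section{CUDA at the Origin}\label{sec:method}

We fix the model, examine the published statement, and then describe our approach.

\subsection{Preliminaries}\label{sec:prelim}

We write $|M|$ for the determinant of a matrix and $\|\cdot\|$ for the Euclidean or operator norm. A sample of the clean distribution $\mathcal{D}$ consists of a uniform label $y\in\{\pm1\}$ and a point $\x=y\bmu+\z\in\mathbb{R}^d$, where $\z\sim\mathcal{N}(\bm0,I)$ is independent of $y$. Let $f_y$ be the density of class $y$, and put $g=f_1-f_{-1}$. A score $F$ predicts $1$ where $F\ge0$ and $-1$ elsewhere. Its clean accuracy is therefore
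\begin{equation}\label{eq:acc}
\acc(F)=\frac12\int_{F\ge0}f_1+\frac12\int_{F<0}f_{-1}=\frac12+\frac12\int_{F\ge0}g .
\end{equation}
Since $f_1(\x)/f_{-1}(\x)=e^{2\bmu^\top\x}$, the function $g$ has the same sign as the clean Bayes score $P(\x)=\bmu^\top\x$.

CUDA convolves class $y$ with the filter $[a_y,1,a_y]$, where $a_y\in[0,1/2]$. This maps $\x$ to $A_y\x$, where $A_y=I+a_yS$ and $S$ has ones just above and below the diagonal and zeros elsewhere. Lemma~\ref{lem:det} below gives $|A_y|>0$, so the poisoned class has density $f_y(A_y^{-1}\x)/|A_y|$. The poisoned Bayes score is twice the logarithm of the ratio of these densities:
\begin{equation}\label{eq:score}
\tP(\x)=\|A_{-1}^{-1}\x+\bmu\|^2-\|A_1^{-1}\x-\bmu\|^2+c=\x^\top A\x+\bb^\top\x+c,
\end{equation}
where
\[
A=A_{-1}^{-2}-A_1^{-2},\qquad \bb=2(A_{-1}^{-1}+A_1^{-1})\bmu,\qquad c=2\ln\frac{|A_{-1}|}{|A_1|}.
\]
These are the $A,\bb,c$ of \cite{cuda}. On a clean sample of class $y$, the margin of $\tP$ is
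\begin{equation}\label{eq:margin}
Z_y=y\tP(y\bmu+\z)=m_y+\bv_y^\top\z+y\,\z^\top A\z,
\end{equation}
with $m_y=\bb^\top\bmu+y(\bmu^\top A\bmu+c)$ and $\bv_y=2A\bmu+y\bb$.

\subsection{Limitations of existing works}\label{sec:limits}

In our notation, \cite[Theorem 2]{cuda} sets
\[
p_y(t)=\frac{\exp\big[t\big(m_y-\frac{1}{4\|\bv_y\|\|A\|}\big)\big]}{2\,|I-2tA|^{1/2}}
\]
and makes three claims.
\begin{enumerate}
\item[(a)] $\acc(\tP)\le p_1(t_1)+p_{-1}(t_2)$ for all $t_1,t_2\ge0$.
\item[(b)] If $m_y+y\Tr A+\|\bv_y\|<0$ for a label $y$, then $\acc(\tP)\le\frac12(1+p_y)<1$.
\item[(c)] For all $\bmu\ne\bm0$ and $a_{-1}\in[0,1/2]$, some $a_1$ gives $\acc(\tP)<\acc(P)$.
\end{enumerate}

Claim (a) is false. Fix $d\ge2$, $\bmu\ne\bm0$, $a_{-1}=0$ and $t_1=t_2=1$, and let $a_1\downarrow0$. Then $A\to0$, $\bb\to4\bmu$ and $c\to0$. Both determinants tend to $1$ and both exponents tend to $-\infty$, so the bound tends to $0$. However, $\tP\to4P$ pointwise, so dominated convergence gives $\acc(\tP)\to\acc(P)>1/2$. The error arises in the proof of \cite[Lemma 5]{cuda}, where a non-negative term of the exponent is replaced by a negative one.

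Claim (b) applies the class prior $1/2$ twice, since $p_y$ already contains it. Section~\ref{sec:examples} gives an instance where (b) fails for all small $t$. Claim (c) tacitly needs $d\ge2$, because for $d=1$ we have $A_y=1$ and $\tP=4P$. Its published proof chooses $a_1$ to meet the hypothesis of (b). Section~\ref{sec:examples} shows that such an $a_1$ need not exist.

\subsection{Our method: evaluating at the origin}

The two clean densities agree at the origin. A linear map fixes the origin and divides the density there by the absolute value of its determinant. Thus $\tP(\bm0)=c$ depends only on $|A_1|$ and $|A_{-1}|$, whatever $\bmu$ is, and (c) follows once these two numbers differ.

For the upper bound, we integrate $e^{tZ_y}$ in the original coordinates and keep the exact answer. Together, these two steps remove the sine eigenbasis, the inversion of $A$, the Woodbury identity, the eigenvalue estimates and the tuning of $a_1$ that appear in \cite{cuda}.

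\section{Theory for CUDA}\label{sec:theory}

We need two lemmas. All proofs for this section are in the appendix. The first lemma says that more blur shrinks volume more.

\begin{lemma}\label{lem:det}
The determinant $|I+aS|$ is positive for $a\in[0,1/2]$. If $d\ge2$, it is strictly decreasing on this interval.
\end{lemma}

The second says that an optimal boundary must contain the origin.

\begin{lemma}\label{lem:origin}
If $\bmu\ne\bm0$ and $F$ is a continuous score with $F(\bm0)\ne0$, then $\acc(F)<\acc(P)$.
\end{lemma}

To state the corrected bounds, for $t\ge0$ define
\begin{equation}\label{eq:q}
q_y(t)=\frac{\exp\big[t\,m_y+\frac{t^2}{2}\,\bv_y^\top(I-2tyA)^{-1}\bv_y\big]}{2\,|I-2tyA|^{1/2}}
\end{equation}
when $I-2tyA$ is positive definite, and $q_y(t)=+\infty$ otherwise.

\begin{theorem}[Main result]\label{thm:main}
Let $\bmu\in\mathbb{R}^d$ and $a_1,a_{-1}\in[0,1/2]$.
\begin{enumerate}
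\item[(i)] For all $t_1,t_2\ge0$, we have $\acc(\tP)\le q_1(t_1)+q_{-1}(t_2)$.
\item[(ii)] If $m_y+y\Tr A<0$ for a label $y$, then $\acc(\tP)\le\frac12+q_y(t)<1$ for all sufficiently small $t>0$.
\item[(iii)] If $d\ge2$ and $\bmu\ne\bm0$, then $\acc(\tP)<\acc(P)$ whenever $a_1\ne a_{-1}$.
\end{enumerate}
\end{theorem}

Parts (i)--(iii) correspond to claims (a)--(c). In (i), $2q_y(t)$ equals $\mathbb{E}e^{tZ_y}$, so the bound implies every valid bound obtained by estimating these expectations from above, which is the route taken in \cite{cuda}. The hypothesis of (ii) is weaker than that of (b), as it omits $\|\bv_y\|$. Part (iii) strengthens (c) from some $a_1$ to every $a_1\ne a_{-1}$. The condition $a_1\ne a_{-1}$ cannot be dropped, since $a_1=a_{-1}=0$ leaves the data unchanged.

Lemma~\ref{lem:origin} also applies to any two invertible class-wise matrices whose determinants differ in absolute value. In particular, it gives the last assertion of \cite[Theorem 6]{umt} for all rotations and all pairs of distinct positive scales.

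\section{Counterexamples}\label{sec:examples}

This section explains why Theorem~\ref{thm:main} departs from the published statement and its proof. Nothing here is needed to prove the theorem. We use the standard fact that the eigenvalues of $S$ are $-2\cos\frac{j\pi}{d+1}$ for $1\le j\le d$ \cite{toeplitz}.

\textbf{Deleting the negative term does not repair (a).} Take $d=3$, $a_{-1}=0$, $a_1=1/2$ and $\bmu=r\bu$, where $r>0$ and $\bu$ is a unit vector with $S\bu=-\sqrt2\,\bu$. Then $A_1^{-1}\bu=(2+\sqrt2)\bu$, so $\bb=(6+2\sqrt2)r\bu$ and $m_1=(1-2\sqrt2)r^2+c$. Choose $t_1=1/2$ and $t_2=0$, and note that $I-2t_1A=A_1^{-2}$ is positive definite. Even without the term $-1/(4\|\bv_y\|\|A\|)$, claim (a) would give
\[
\acc(\tP)-\tfrac12=O\big(e^{-(\sqrt2-1/2)r^2}\big)\qquad\text{as }r\to\infty .
\]
On the other hand, $g(\x)=2(2\pi)^{-3/2}e^{-(\|\x\|^2+r^2)/2}\sinh(r\bu^\top\x)$ is odd, so \eqref{eq:acc} gives
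\[
\acc(\tP)-\frac12=\frac12\int_{\bu^\top\x>0}\big(\ind\{\tP(\x)\ge0\}-\ind\{\tP(-\x)\ge0\}\big)\,g(\x)\,d\x .
\]
The integrand is non-negative, because $\tP(\x)-\tP(-\x)=2\bb^\top\x>0$ on this half-space. Since $A$ and $c$ do not depend on $r$, for large $r$ the difference of indicators is $1$ on the ball $\|\x-\bu\|\le1/2$. Thus $\acc(\tP)-1/2\ge Ce^{-r^2/2}$ for a constant $C>0$. As $\sqrt2-1/2>1/2$, this is a contradiction.

\textbf{The extra factor $1/2$ in (b) cannot be kept.} At $t=0$, claim (b) says that $\acc(\tP)\le3/4$, whether it is written with $p_y$ or with $q_y$. Take $a_{-1}=0$ and $a_1=1/2$, and let $d\to\infty$ through odd values. Put $\theta=\pi/(2d+2)$. The eigenvalues of $A_1^{-2}$ are $Lw_j$, where
\[
L=(2\sin^2\theta)^{-2}\asymp d^4,\qquad w_j=\Big(\frac{\sin\theta}{\sin j\theta}\Big)^4\le\Big(\frac{\pi}{2j}\Big)^4,\qquad w_j\to j^{-4}.
\]
As $d$ is odd, we can choose $\bmu$ with $S\bmu=\bm0$ and $4\|\bmu\|^2=L$. Then $A\bmu=\bm0$ and $\bb=4\bmu$. Also $0\le c\le2d\ln2$, because the pivots in Appendix~\ref{app:det} lie in $[1/2,1]$. By dominated convergence,
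\[
\frac{m_1+\Tr A+\|\bv_1\|}{L}\to1-\sum_{j\ge1}j^{-4}<0,
\]
so the hypothesis of (b) holds for large $d$. Similarly,
\[
\frac{\tP(y\bmu+\z)}{L}=y-\frac{\z^\top A_1^{-2}\z}{L}+\frac{4\bmu^\top\z+\|\z\|^2+c}{L}
\]
converges in law to $y-\xi_1^2-R$, where the $\xi_j$ are independent standard normals and $R=\sum_{j\ge2}j^{-4}\xi_j^2$. So the accuracy on class $-1$ tends to $1$, and the accuracy on class $1$ tends to $\mathbb{E}\,G(1-R)$, where $G$ is the distribution function of $\xi_1^2$. Now $G$ is concave on $[0,\infty)$ and vanishes on $(-\infty,0]$, so
\[
\mathbb{E}\,G(1-R)\ge(1-\mathbb{E}R)\,G(1)>0.91\cdot0.68>0.6 .
\]
Hence $\acc(\tP)>0.8$ for large odd $d$. For such $d$, claim (b) fails at $t=0$ and, by continuity, at all small $t>0$.

\textbf{What remains of (b) as printed.} One could read (b) as asserting only that \emph{some} $t$ works. This is true whenever $p_y$ is defined, that is, when $A\ne0$ and $\bv_y\ne\bm0$. Indeed, $A$ has eigenvalues $(1+a_{-1}s)^{-2}-(1+a_1s)^{-2}$, where $s$ runs over the eigenvalues of $S$. These $s$ take both signs, so the largest eigenvalue $\lambda$ of $A$ is positive. On $[0,1/(2\lambda))$, the function $p_y$ is continuous, starts at $1/2$ and tends to $\infty$. It therefore takes the value $\max\{1/2,\,2\acc(\tP)-1\}$, which is below $1$ by Theorem~\ref{thm:main}(ii). This reading says no more than $\acc(\tP)<1$.

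\textbf{The tail bound cannot prove (c).} Take $d=2$ and $a_{-1}=0$. For every $a_1$, the eigenvalues of $A_1^{-1}$ lie in $[2/3,2]$. So $c$ and $\Tr A$ are bounded uniformly in $a_1$, and \eqref{eq:score} gives $m_1\ge3\|\bmu\|^2+c$ and $m_{-1}\ge\|\bmu\|^2-c$. For large $\|\bmu\|$, both means $\mathbb{E}Z_y=m_y+y\Tr A$ are then positive for every $a_1$. The hypothesis of (b) never holds, and Jensen's inequality gives $q_1(t_1)+q_{-1}(t_2)\ge1$ for all $t_1,t_2\ge0$. Thus even the corrected bound does not yield (c), while Theorem~\ref{thm:main}(iii) still applies.

\textbf{Limitations and future directions.} Like claim (c), Theorem~\ref{thm:main}(iii) asserts that accuracy drops without saying by how much. The drop can be arbitrarily small, as the limit $a_1\downarrow0$ in Section~\ref{sec:limits} shows. Sharp estimates in terms of $d$, $\bmu$ and the filters would be useful. Our results concern population Bayes classifiers and have no bearing on the experiments with neural networks in \cite{cuda}.

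\appendix
\section{Appendix}

\subsection{Proof for Lemma \ref{lem:det}}\label{app:det}

Gaussian elimination gives $|I+aS|=r_1\cdots r_d$, with pivots $r_1=1$ and $r_{k+1}=1-a^2/r_k$. If $r_k$ is at least $1/2$ and non-increasing in $a\in[0,1/2]$, then $r_{k+1}$ is at least $1/2$ and strictly decreasing. Both assertions follow by induction. \hfill$\square$

\subsection{Proof for Lemma \ref{lem:origin}}\label{app:origin}

By \eqref{eq:acc},
\[
\acc(P)-\acc(F)=\frac12\int\big(\ind\{P\ge0\}-\ind\{F\ge0\}\big)\,g .
\]
Since $g$ has the sign of $P$, the integrand is non-negative everywhere and positive where $PF<0$. On a small ball about the origin, $F$ has a constant non-zero sign. The linear function $P(\x)=\bmu^\top\x$ has the opposite sign on half of that ball. So the integral is positive. \hfill$\square$

\subsection{Proof for Theorem \ref{thm:main}}\label{app:main}

(i) A correct prediction on class $y$ requires $Z_y\ge0$, and $\ind\{Z_y\ge0\}\le e^{tZ_y}$ for $t\ge0$. Hence class $y$ contributes at most $\frac12\mathbb{E}e^{tZ_y}$ to $\acc(\tP)$. With $H=I-2tyA$, equation \eqref{eq:margin} gives
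\[
\frac12\,\mathbb{E}e^{tZ_y}=\frac{e^{tm_y}}{2(2\pi)^{d/2}}\int\exp\Big(t\bv_y^\top\z-\frac12\z^\top H\z\Big)\,d\z=q_y(t).
\]
For positive definite $H$, the last step is the substitution $\z=tH^{-1}\bv_y+H^{-1/2}\bm{w}$. Otherwise both sides are infinite. Adding the contributions of the two classes proves (i).

(ii) Since $q_{-y}(0)=1/2$, part (i) gives $\acc(\tP)\le\frac12+q_y(t)$. For small $t$, the matrix $H$ is positive definite and $|H|=1-2ty\Tr A+O(t^2)$. So \eqref{eq:q} gives $2q_y(t)=1+t(m_y+y\Tr A)+O(t^2)$, which is below $1$ for small $t>0$.

(iii) By Lemma~\ref{lem:det}, $\tP(\bm0)=2\ln(|A_{-1}|/|A_1|)\ne0$. Apply Lemma~\ref{lem:origin} with $F=\tP$. \hfill$\square$

\end{document}
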